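# Function Norms and Graph Coloring in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A norm of the learned function is a natural regularizer for a neural network, but it is hard to obtain from the weights. Rannen Triki, Berman and Blaschko proved that computing any function norm of a ReLU network of depth at least 4 is NP-hard. Their proof, like most later reductions, simulates Boolean logic on real inputs. In this work, we give a simpler proof that starts from graph 3-coloring. The network is a single formula, and it is verified by cutting an interval into three equal parts. The terms that limit the number of colors also make the support compact, so the norm is finite without any truncation. The network has linear size and integer parameters of absolute value at most 5, and the same formula also covers depth 3.

## 1 Introduction

For linear models and kernel methods, the norm of a function can be computed from its parameters. Rannen Triki et al. [1, Proposition 1] showed that for ReLU networks of depth at least 4 this is NP-hard, whichever norm is chosen. Since a norm vanishes only at zero, it suffices to build a network of finite norm for which testing $f=0$ is hard. They obtain one from a 3-CNF formula, using narrow hat functions for the literals and further hats for OR and AND gates. A lemma with four cases bounds the output of the OR gates, and an additional truncation layer makes the $L_2$-norm finite.

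Several other constructions are now available. Reductions for network verification use a gadget that forces the inputs to be Boolean [2, 3]. In this tradition, Stargalla et al. [4, Lemma 5.2] reach depth 3 by combining clause penalties with a penalty on non-Boolean inputs. One must then check that rounding a nearly Boolean input preserves the clauses. Feischl et al. [5, Lemma 2.5] avoid that penalty by building literals, clauses and their conjunction from saturating ramps, and Wurm [6, Lemma 2.5 and Definition 2.7] uses a similar encoding. The network of [5] is meant for the unit cube, and needs a cutoff to be integrable on the whole space. These are the simplest earlier arguments that we know.

Froese et al. [7] take a different route. They reduce a weighted cut problem to positivity of a network with one hidden layer, by decomposing each input into cut vectors. One more ReLU turns positivity into a zero test, though the resulting function is homogeneous and again not integrable unless it is zero. Lee [8] obtains compactly supported hard instances in fixed input dimension.

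In this work, we start from a problem that can be stated directly as inequalities between real numbers, with room to spare. A graph is 3-colorable exactly when its vertices can be placed in a short interval with adjacent vertices far apart. Penalizing violations of these inequalities is the entire construction. We fix the setting in Section 2, give the complete proof in Section 3, and compare it with the earlier proofs in Section 4.

To our knowledge the reduction is new, but its ingredients are not. Coloring by separated real numbers is classical (see [9]). The use of one input per vertex and a term in $|x_u-x_v|$ per edge appears in [7]. Applying a ReLU to a constant minus a sum of penalties appears in [4] and [8], and our vertex terms are the box penalties of [8].

## 2 Function norms of ReLU networks

Let $\sigma(t)=\max(0,t)$, applied coordinatewise to vectors. A network of depth $L$ computes
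$$f=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1:\mathbb R^d\to\mathbb R,$$
where the $A_i$ are affine maps with rational coefficients. As in [1], depth 4 means three hidden layers, and the dimension $d$ is part of the input.

**Definition 1 (Function norm).** A function norm is a choice, for each $d$, of a norm on a vector space of functions $\mathbb R^d\to\mathbb R$ that contains the compactly supported network functions.

Examples are the $L_q$-norms for $1\le q\le\infty$ and the first-order Sobolev norms, with respect to Lebesgue or Gaussian measure. We use only the property $\|f\|=0\iff f=0$.

To *compute* a norm is to return its value in a form from which one can tell, in polynomial time, whether it is zero. Approximation within any multiplicative factor gives this information too, so our result also applies to it.

A graph is *3-colorable* if its vertices can be given three colors so that adjacent vertices have different colors. The only external result used in our proof is that deciding whether a finite simple graph is 3-colorable is NP-complete [10].

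## 3 NP-hardness of norm computation via coloring

**Proposition 1** (Rannen Triki et al. [1]). *For every function norm and every $L\ge4$, computing $\|f\|$ from the parameters of a ReLU network of depth $L$ is NP-hard.*

We associate with a graph $G=(V,E)$, where $V=\{1,\dots,d\}$ and $|E|=m$, the function
$$f_G(x)=\sigma\Big(1-\sum_{v\in V}\sigma\big(|x_v|-5\big)-\sum_{uv\in E}\sigma\big(5-|x_u-x_v|\big)\Big).\tag{1}$$

**Lemma 1.** *The function $f_G$ vanishes outside $(-6,6)^d$, and $f_G\neq0$ if and only if $G$ is 3-colorable.*

*Proof.* If $x$ is a proper coloring of $G$ with the colors $-5,0,5$, then every term of both sums is zero, so $f_G(x)=1$.

Conversely, let $x\in\mathbb R^d$ satisfy $f_G(x)\ne0$. The terms of the two sums are nonnegative, so each is less than 1. That is,
$$|x_v|<6\quad\text{for all }v\in V,\qquad |x_u-x_v|>4\quad\text{for all }uv\in E.$$
The first condition says that $x\in(-6,6)^d$. Color each vertex $v$ by the interval among $(-6,-2]$, $(-2,2]$, $(2,6]$ that contains $x_v$. These intervals have length 4, so by the second condition adjacent vertices get different colors. ∎

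*Proof of Proposition 1.* Since $|t|=\sigma(t)+\sigma(-t)$, formula (1) is a network of depth 4, with hidden layers of widths $2(d+m)$, $d+m$ and $1$. Its $O(d+m)$ nonzero parameters lie in $\{\pm1,\pm5\}$ and are read off directly from $G$. Since $\sigma(f_G)=f_G$, appending layers of one neuron gives any larger depth. By Lemma 1, $f_G$ has compact support, so $\|f_G\|$ is finite, and $\|f_G\|>0$ exactly when $G$ is 3-colorable. ∎

The proof also applies to norms of functions on a bounded cube. On $[0,1]^d$, for instance, use $f_G(12x_1-6,\dots,12x_d-6)$, which changes only the first layer. For vector-valued networks, set the other outputs to zero.

The same function also recovers hardness at depth 3, where zero testing is already known to be hard [4, 7].

**Corollary 1.** *Proposition 1 also holds for $L=3$.*

*Proof.* Substitute into (1) the identities
$$\sigma(|t|-5)=\sigma(t-5)+\sigma(-t-5),\qquad \sigma(5-|t|)=\sigma(t+5)-2\sigma(t)+\sigma(t-5).$$
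This writes $f_G$ with two hidden layers, of widths $2d+3m$ and $1$. ∎

## 4 Discussion and Conclusions

Each of the earlier reductions from satisfiability needs some of the following steps. The proof above needs none of them.

- **Encoding literals and logical gates** [1, 4, 5, 6]. Formula (1) only lists the inequalities that a coloring must satisfy.
- **Forcing inputs close to discrete values** [1, 2, 3, 4]. Here $x_v$ moves freely in $[-5,5]$ without any vertex penalty. Every point where $f_G$ is nonzero gives a coloring, so there is no rounding error to estimate and no small parameter to choose.
- **Truncating to get a finite norm on $\mathbb R^d$**, as done in [1] and as needed for [5]. The inequality $|x_v|<6$, which limits the colors to three, already bounds the support.

The method does not rely on the reduction from satisfiability to coloring to do its work. Appendix A applies the same penalty argument directly to a CNF formula, although there depth 4 is used and the support needs a term of its own.

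Finally, no argument based on testing $f=0$ on $\mathbb R^d$ can go below depth 3 unless $\mathrm P=\mathrm{NP}$. At depth 2, one can decide in polynomial time whether $f$ is affine [4, Theorem 4.1], and $d+1$ evaluations then decide whether $f=0$.

## References

[1] A. Rannen Triki, M. Berman, M. B. Blaschko. Function norms and regularization in deep networks. arXiv:1710.06703, 2017.

[2] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

[3] M. Sälzer, M. Lange. Reachability is NP-complete even for the simplest neural networks. arXiv:2108.13179, 2021.

[4] M. Stargalla, C. Hertrich, D. Reichman. The computational complexity of counting linear regions in ReLU neural networks. *NeurIPS*, 2025. Numbering follows the extended version, arXiv:2505.16716.

[5] M. Feischl, B. Gräßle, F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751.

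[6] A. Wurm. Security properties of neural networks as decision problems. arXiv:2609.39768, 2026.

[7] V. Froese, M. Grillo, M. Skutella. Complexity of injectivity and verification of ReLU neural networks. arXiv:2405.19805.

[8] S. Lee. NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. arXiv:2610.11313, 2026.

[9] X. Zhu. Circular chromatic number: a survey. *Discrete Mathematics* 229:371–410, 2001.

[10] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1(3):237–267, 1976.

# Supplementary Material

*Neither appendix is needed for Proposition 1. Appendix A gives a direct reduction from satisfiability. Appendix B treats $L_q$-norms computed to finite precision.*

## A. A direct reduction from satisfiability

The following lemma recovers the construction lemma of [1], with compact support already at depth 4. It streamlines the encodings of [5, 6] by using a single ReLU for each literal and each clause, and adds one neuron to bound the support.

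Let $\mathcal B$ be a CNF formula with $p$ variables and $c$ clauses. For a literal $\ell$, put $\ell(x)=x_i$ if $\ell$ is the $i$th variable, and $\ell(x)=-x_i$ if it is its negation. Define
$$g_{\mathcal B}(x)=\sigma\Big(1-\sigma\big(\|x\|_1-p\big)-\sum_{C\in\mathcal B}\sigma\Big(1-\sum_{\ell\in C}\sigma(\ell(x))\Big)\Big).$$
Since $\|x\|_1$ is the sum of $\sigma(\ell(x))$ over all $2p$ literals, this is a network with hidden layers of widths $2p$, $c+1$ and $1$.

**Lemma 2.** *The function $g_{\mathcal B}$ has compact support, and $g_{\mathcal B}\ne0$ if and only if $\mathcal B$ is satisfiable.*

*Proof.* Write a satisfying assignment as $x\in\{-1,1\}^p$, with $1$ for true. Then $\|x\|_1=p$, and every clause contains a literal with $\ell(x)=1$. All subtracted terms vanish, so $g_{\mathcal B}(x)=1$.

Conversely, if $g_{\mathcal B}(x)\ne0$, each subtracted term is less than 1. Thus $\|x\|_1<p+1$, and every clause contains a literal with $\ell(x)>0$. Setting the $i$th variable to true exactly when $x_i>0$ satisfies $\mathcal B$. ∎

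## B. Finite precision

**Lemma 3.** *If $G$ is 3-colorable, then for Lebesgue measure and every $q\in[1,\infty]$,*
$$\|f_G\|_q\ge\tfrac12(d+2m)^{-d}.$$

*Proof.* Let $x^*\in\{-5,0,5\}^d$ be a proper coloring, and put $\delta=1/(2(d+2m))$. If $\|x-x^*\|_\infty\le\delta$, each vertex term of (1) is at most $\delta$ and each edge term is at most $2\delta$. Hence $f_G\ge1-(d+2m)\delta=\tfrac12$ on a cube of volume $(d+2m)^{-d}\le1$, which gives the bound. ∎

If $G$ is not 3-colorable, the norm is zero. It is therefore NP-hard even to compute the $L_q$-norm to polynomially many binary digits.
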